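# A Direct Proof of Practical Regulation by the Extremum Seeking Nonlinear Regulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the main theorem of Wang, Guay and Dochain on the practical output regulation problem (PORP). The plant is a minimum-phase output-feedback system of relative degree one, with compact uncertainty, a neutrally stable exosystem, and a nonvanishing control coefficient of unknown sign. For large gains the dither phase locks, and this alone gives any prescribed accuracy from every initial state. If the steady-state input is polynomial and all its modes are excited, the gains can be fixed in advance. One explicit Lyapunov function then gives semi-global exponential convergence of the tracking and estimation errors to a ball of radius $O(\omega^{-1/2})$, where $\omega$ is the dither frequency. For suitable fixed gains and large $\omega$, the same ultimate bound holds from every initial state. No averaging theorem, converse Lyapunov theorem or change of supply rates is used.

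## 1. Introduction

Output regulation asks a plant to follow references and reject disturbances produced by an exosystem (Isidori & Byrnes, 1990; Huang, 2004). When the sign of the control coefficient is unknown, the classical remedy is the gain of Nussbaum (1983). Scheinker and Krstić (2013, 2014) showed that extremum seeking is an alternative. Wang, Guay and Dochain (2023), cited below as WGD, combined it with a nonlinear internal model (Xu, Wang & Chen, 2016; Xu, 2018) for the following system from Liu, Chen and Huang (2009):

$$
\begin{aligned}
\dot z&=F(w)z+G(y,v,w)y+D_1(v,w),\\
\dot y&=H(w)z+K(y,v,w)y+b(v,w)u+D_2(v,w),\\
\dot v&=S(\sigma)v,\qquad e=y-q(v,w).
\end{aligned}\tag{1}
$$

Here $u,y,e$ are scalar, all functions are smooth, $w$ and $\sigma$ are unknown constants, and $b$ is nonzero with unknown sign. The robust PORP is as follows.

*For compact sets $\mathbb V,\mathbb S,\mathbb W$ and a tolerance $\nu>0$, find a control law, free of Nussbaum gains and of the sign of $b$, under which $\limsup_{t\to\infty}|e(t)|\le\nu$ for all initial conditions with $(v(0),\sigma,w)\in\mathbb V\times\mathbb S\times\mathbb W$.*

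Theorem 1 of WGD states that, under Assumptions 1–3 below, their regulator solves this problem for a suitable function $\rho$ and large gains $k,\alpha$. Their proof also uses the excitation condition, Assumption 4, and reaches a somewhat different conclusion: with fixed gains, the whole error state is semi-globally practically uniformly asymptotically stable as $\omega\to\infty$. We prove both versions, and then their combination.

- **Theorem 1** is the theorem as stated. It needs only Assumptions 1 and 2 and covers every initial state. The gain $k$ depends on $\nu$. The proof is a barrier argument for the dither phase, together with Lemma 1.
- **Theorem 2** is the fixed-gain, semi-global conclusion under Assumptions 1–4, with an explicit estimate. The proof is independent of Theorem 1 and uses only Lemma 2.
- **Theorem 3** gives, under Assumptions 1–4, the fixed-gain ultimate bound from every initial state. This goes beyond the argument of WGD.

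The proof in WGD passes through persistent excitation theorems, a converse Lyapunov theorem, integral input-to-state stability, a change of supply rates (Sontag & Teel, 1995), Lie bracket approximation (Dürr et al., 2013) and the theorem of Moreau and Aeyels (2000). We know of no other proof, and none of these results is needed here. Recent work on related plants also relies on Lie bracket approximation and is semi-global (Lu et al., 2026). The global averaging theorem of Abdelgalil and Poveda (2024) assumes Lipschitz bounds that (1) need not satisfy.

Three ideas are borrowed. The phase barrier is a smooth counterpart of the periodic switching function of sliding mode control (Drakunov, 1993; Oliveira, Hsu & Peixoto, 2011), and the locking mechanism is that of Adler (1946). The weighted Gramian in Lemma 2 is a standard way to make a Lyapunov function strict (Loría et al., 2005; Malisoff & Mazenc, 2009). The corrected error in Theorem 2 is a near-identity transformation, and Mazenc, Malisoff and Fridman (2024) use a closely related one for linear time-varying plants.

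Section 2 gives the assumptions, the regulator and two lemmas. Section 3 proves the theorems, and Section 4 treats an example.

**Notation.** $\|\cdot\|$ is the Euclidean norm and $\operatorname{col}$ stacks vectors. For $a\in\mathbb R^n$, let $P_a(s)=s^n+a_ns^{n-1}+\dots+a_1$, and let $\Phi(a)$ be its companion matrix, with last row $-a^\top$. The filter state called $\pi$ in WGD is called $p$ here, so $\pi$ is the usual constant.

## 2. Preliminaries

### 2.1 Standard Assumptions

Let $\mu=\operatorname{col}(v,\sigma,w)$. As in WGD, $\mu(t)$ remains in the compact set $\mathbb K=\mathbb V\times\mathbb S\times\mathbb W$. Put $b_0=\min_{\mathbb K}|b|>0$. All constants below are uniform over $\mathbb K$.

**Assumption 1.** For each $\sigma\in\mathbb S$, the eigenvalues of $S(\sigma)$ are simple and lie on the imaginary axis.

**Assumption 2.** $F(w)$ is Hurwitz on $\mathbb W$, and some smooth $\mathbf z(\mu)$ satisfies $\dot{\mathbf z}=F\mathbf z+G(q,v,w)q+D_1$ along the exosystem.

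The steady-state input is then
$$\mathbf u(\mu)=b^{-1}\big(\dot q-H\mathbf z-K(q,v,w)q-D_2\big).$$

**Assumption 3.** $\mathbf u$ is a polynomial in $v$.

Under Assumptions 1 and 3, $\mathbf u(\mu(t))=\sum_{j=1}^nC_j(\mu(0))\exp(\imath\hat\omega_jt)$. The $\imath\hat\omega_j$ are the distinct imaginary roots of a real polynomial $P_a$, with $a=a(\sigma)$. Conjugate modes are counted separately.

**Assumption 4.** No $C_j$ vanishes on $\mathbb K$.

### 2.2 The Regulator and a Phase Criterion

The regulator of WGD is

$$
\begin{aligned}
u&=\sqrt{\alpha\omega}\,\rho(e)\cos\phi+\chi_s(\eta,\vartheta),\qquad \phi=\omega t+ke^2,\\
\dot\eta&=M\eta+Np,\qquad \dot p=-p+u,\qquad \dot\vartheta=-\Theta\eta(\eta^\top\vartheta-p).
\end{aligned}\tag{2}
$$

Here $k,\alpha,\omega,\Theta>0$, $M=\Phi(m)$ is Hurwitz, $N=\operatorname{col}(0,\dots,0,1)$, and $\rho\ge1$ is smooth. Until Section 2.3, $\chi_s$ may be any bounded smooth function.

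Let $\bar z=z-\mathbf z$. Subtracting the steady state from (1) gives

$$
\begin{aligned}
\dot{\bar z}&=F\bar z+\bar G(e,\mu)e,\\
\dot e&=g+\sqrt{\alpha\omega}\,b\rho(e)\cos\phi,\qquad
g:=H\bar z+\bar K(e,\mu)e+b(\chi_s-\mathbf u).
\end{aligned}\tag{3}
$$

The smooth functions $\bar G,\bar K$ are the difference quotients of $Gy$ and $Ky$ between $y=q$ and $y=q+e$.

Since $F$ is Hurwitz and $\chi_s$ is bounded, variation of constants gives

$$
\|\bar z(t)\|+|g(t)|\le c_0\exp(-\lambda_0(t-t_0))\|\bar z(t_0)\|+\gamma_0\Big(\max_{[t_0,t]}|e|\Big).\tag{4}
$$

The constants $c_0,\lambda_0>0$ and the continuous nondecreasing function $\gamma_0\ge0$ do not depend on $\rho,k,\alpha,\omega$. We may therefore choose $\rho$ so that

$$
\rho(s)\ge1+|s|+\gamma_0(|s|+2)\qquad\text{for all }s.\tag{5}
$$

The next lemma says that regulation follows if the phase lags behind $\omega t$.

**Lemma 1.** *Let Assumptions 1 and 2 and (5) hold, with $0<r\le1$ and $kr^2\ge\pi$. Suppose that, for some $\delta>0$,*

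$$
\phi(t_1)-\phi(t_0)\le2\pi+(\omega-\delta)(t_1-t_0)\tag{6}
$$

*on every interval $[t_0,t_1]$ on which $|e|\ge r$ and $|g|\le\rho(e)$. Then every solution of (1), (2) exists for all $t\ge0$, the signals $z,y,u,p,\eta$ are bounded, and $\limsup_{t\to\infty}|e|\le2r$.*

*Proof.* Inequality (6) reads
$$ke(t_1)^2\le ke(t_0)^2+2\pi-\delta(t_1-t_0).$$
Fix a level $\ell\ge r$, and consider a time interval on which

$$
|g|\le1+\ell+\gamma_0(\ell+2).\tag{7}
$$

By (5), $|g|\le\rho(e)$ there whenever $|e|\ge\ell$. Applying (6) to the excursions of $|e|$ above $\ell$ gives two facts on this interval:

(a) $|e|$ cannot stay above $\ell$ forever.

(b) Once $|e|\le\ell$, it remains at most $\sqrt{\ell^2+2\pi/k}$, which is less than $\ell+r$.

First take $\ell=1+|e(0)|+c_0\|\bar z(0)\|$. By (4), the bound (7) holds until $|e|$ reaches $\ell+r$, and by (b) this never happens. So $e$ and $\bar z$ are bounded, and hence so are $u,p,\eta$. The equation for $\vartheta$ is then linear with bounded coefficients, so the solution exists for all time.

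Next suppose that $E=\limsup|e|>2r$, and take $\ell=E-r$. Eventually $|e|\le\ell+2$, so (4) gives (7) for all large $t$. Then (a) and (b) give $E<\ell+r=E$, a contradiction. ∎

### 2.3 Nonlinear Internal Model

This subsection uses Assumptions 1–4 and is not needed for Theorem 1.

Let $\xi=\operatorname{col}(\mathbf u,\dot{\mathbf u},\dots,\mathbf u^{(n-1)})$, so that $\dot\xi=\Phi(a)\xi$. By Assumption 4, no nonzero polynomial in $d/dt$ of degree less than $n$ annihilates $\mathbf u$. Thus the components of $\xi$ are linearly independent functions of time on every orbit. In particular $a$ is continuous on $\mathbb K$, being the unique solution of $\big(\int_0^1\xi\xi^\top dt\big)a=-\int_0^1\xi\,\mathbf u^{(n)}dt$.

Define
$$
\varrho=m-a,\qquad \theta=\big[P_m(\Phi(a))\,(\Phi(a)+I)\big]^{-1}\xi .
$$
The inverse exists because $\Phi(a)$ has imaginary spectrum and $(s+1)P_m(s)$ is Hurwitz. The first row of $P_m(\Phi(a))=(P_m-P_a)(\Phi(a))$ is $\varrho^\top$. Therefore
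$$
\dot\theta=\Phi(a)\theta=M\theta+N\varrho^\top\theta,\qquad
\mathbf u=\varrho^\top\dot\theta+\varrho^\top\theta=\chi(\theta,\varrho),
$$
where $\chi(\eta,\vartheta)=\vartheta^\top[\Phi(m-\vartheta)+I]\eta$. As in WGD, $\chi_s$ is now a smooth, compactly supported function that equals $\chi$ on the compact set of values of $(\theta,\varrho)$.

The error coordinates of WGD are
$$\bar\eta=\eta-\theta,\qquad \bar p=p-\varrho^\top\theta-e/b,\qquad \bar\vartheta=\vartheta-\varrho.$$
They satisfy

$$
\begin{aligned}
\dot{\bar p}&=-\bar p-b^{-1}\big[H\bar z+(1+\bar K-\dot b/b)e\big],\\
\dot{\bar\eta}&=M\bar\eta+N(\bar p+e/b),\\
\dot{\bar\vartheta}&=-\Theta\eta(\epsilon-d),\qquad \epsilon:=\eta^\top\bar\vartheta,\quad d:=\bar p+e/b-\varrho^\top\bar\eta .
\end{aligned}\tag{8}
$$

The input does not appear in (8). Write
$$
\zeta=\operatorname{col}(\bar z,\bar p,\bar\eta),\qquad X=\operatorname{col}(\zeta,\bar\vartheta,e),\qquad \beta=\frac{\bar\vartheta}{\sqrt{1+\|\bar\vartheta\|^2}} .
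$$

**Lemma 2.** *Under Assumptions 1–4, there are a continuous function $\gamma\ge0$ and a function $V(\mu,\zeta,\bar\vartheta)$, lying between two positive multiples of $\|\zeta\|^2+\|\bar\vartheta\|^2$, such that*

$$
\dot V+g^2\le-\|\zeta\|^2-\|\beta\|^2+\gamma(e)e^2.\tag{9}
$$

*Neither $V$ nor $\gamma$ depends on $\rho,k,\alpha,\omega$.*

*Proof.* Below, the $c_i$ are positive constants and the $\gamma_i$ are continuous nonnegative functions.

*The cascade.* The equations for $\bar z,\bar p,\bar\eta$ form a stable linear cascade driven by multiples of $e$. Let $\Pi_F(w)$ and $\Pi_M$ solve the Lyapunov equations for $F$ and $M$ with right-hand side $-2I$. For large $L$, Young's inequality shows that $Q=L^2\bar z^\top\Pi_F\bar z+L\bar p^2+\bar\eta^\top\Pi_M\bar\eta$ satisfies
$$\dot Q\le-\|\zeta\|^2+\gamma_1(e)e^2.$$

*The estimator.* Let
$$R=\int_t^\infty\exp(t-\tau)\,\theta(\mu(\tau))\theta(\mu(\tau))^\top d\tau,\qquad\text{so that}\quad \dot R=R-\theta\theta^\top.$$
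This is a continuous function of $\mu(t)$. It is positive definite because the components of $\theta$ are linearly independent. By compactness, $R$ is bounded and $R\ge2c_1I$.

From (8) and the definition of $\beta$,
$$
\tfrac{d}{dt}\|\bar\vartheta\|^2\le\Theta(d^2-\epsilon^2),\qquad
|\theta^\top\beta|\le|\epsilon|+\|\bar\eta\|,\qquad \|\dot\beta\|\le\|\dot{\bar\vartheta}\|.
$$
Since $\|\beta\|\le1$ and $\theta$ is bounded, we also have
$$\|\beta\|\,\|\dot\beta\|\le c_2(\|\beta\|+\|\bar\eta\|)(|\epsilon|+|d|).$$
Young's inequality now gives
$$
\tfrac{d}{dt}(-\beta^\top R\beta)=-\beta^\top R\beta+(\theta^\top\beta)^2-2\beta^\top R\dot\beta
\le-c_1\|\beta\|^2+c_3(\epsilon^2+d^2+\|\bar\eta\|^2).
$$
Take $L_0\ge\max\{c_3/\Theta,\,1+\max\|R\|\}$ and set $W=L_0\|\bar\vartheta\|^2-\beta^\top R\beta$. Then $\|\bar\vartheta\|^2\le W\le L_0\|\bar\vartheta\|^2$, and the $\epsilon^2$ term is absorbed:
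$$\dot W\le-c_1\|\beta\|^2+c_4(\|\zeta\|^2+e^2).$$

*The sum.* The function $\chi_s$ is bounded and Lipschitz, $\chi_s(\theta,\varrho)=\mathbf u$, and $\min\{1,\|\bar\vartheta\|\}\le\sqrt2\|\beta\|$. Hence
$$g^2\le c_5(\|\zeta\|^2+\|\beta\|^2)+\gamma_2(e)e^2.$$
So (9) holds for $V=L_1W+L_2Q$, with $L_1=(c_5+1)/c_1$ and $L_2=L_1c_4+c_5+1$. ∎

## 3. Main Results

### 3.1 Regulation by Phase Locking

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\rho$ satisfy (5). Given $\nu>0$, put $r=\min\{1,\nu/2\}$ and choose*
$$
\alpha\omega b_0^2\ge4,\qquad k>\max\Big\{\frac{\pi}{r^2},\frac{\omega}{2r}\Big\}.
$$
*Then every solution of (1), (2) exists for all $t\ge0$, the signals $z,y,u,p,\eta$ are bounded, and $\limsup_{t\to\infty}|e|\le\nu$. Thus (2) solves the robust PORP.*

*Proof.* Consider an interval on which $|e|\ge r$ and $|g|\le\rho(e)$. The sign of $be$ is constant there. Whenever $\cos\phi=-\operatorname{sgn}(be)$, equation (3) gives
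$$
\dot\phi=\omega+2ke\dot e\le\omega+2k|e|\rho(e)\big(1-\sqrt{\alpha\omega}\,b_0\big)\le\omega-2kr<0 .
$$
So $\phi$ cannot cross these values upward. They are spaced $2\pi$ apart, so $\phi$ increases by at most $2\pi$. This is (6) with $\delta=\omega$, and Lemma 1 applies. ∎

**Remark 1.** The sign of $b$ only decides whether the even or the odd multiples of $\pi$ act as barriers. Theorem 1 makes no claim that $\vartheta$ is bounded, and the PORP does not ask for this. The next two theorems control $\vartheta$ as well.

### 3.2 Fixed Gains

**Theorem 2.** *Let Assumptions 1–4 hold, with $\rho^2\ge\gamma+4$ and $k\alpha b_0^2\ge1$. For each $\Delta>0$ there are $\omega^*,C,\lambda>0$ such that, for $\omega\ge\omega^*$, every solution with $\|X(t_0)\|\le\Delta$ exists for all $t\ge t_0$ and satisfies*

$$
\|X(t)\|\le C\exp(-\lambda(t-t_0))\|X(t_0)\|+C\omega^{-1/2}.\tag{10}
$$

*The constants do not depend on $t_0$ or on $\mu(t_0)\in\mathbb K$. In particular, $X=0$ is semi-globally practically uniformly asymptotically stable as $\omega\to\infty$.*

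*Proof.* Let $\omega\ge1$. We work in a region $\|\bar z\|,|e|\le\Delta_1$, where $g$ is bounded. The constants in $O(\cdot)$ may depend on $\Delta_1,\rho,k,\alpha$, but not on $\omega$ or on the solution.

Put $B=\sqrt\alpha\,b\rho(e)$ and $h=ke^2$, and let primes denote $\partial/\partial e$. Then $\dot e=g+\sqrt\omega B\cos\phi$ and $\dot\phi=\omega+h'\dot e$. Define
$$
\hat e=e-\frac{B\sin\phi}{\sqrt\omega}+\frac{h'B^2\sin2\phi-BB'\cos2\phi}{4\omega}.
$$
Let $J=\frac12(h'B^2\cos2\phi+BB'\sin2\phi)$. Differentiation gives
$$
\frac{d}{dt}\frac{B\sin\phi}{\sqrt\omega}=\sqrt\omega B\cos\phi+\tfrac12h'B^2+J+O(\omega^{-1/2}),
$$
and the last term of $\hat e$ has derivative $J+O(\omega^{-1/2})$. Since $\frac12h'B^2=\kappa e$ with $\kappa=k\alpha b^2\rho^2\ge\gamma+4$,
$$
\hat e=e+O(\omega^{-1/2}),\qquad \dot{\hat e}=g-\kappa e+O(\omega^{-1/2}).
$$
By Young's inequality,
$$
\tfrac{d}{dt}\hat e^2=2eg-2\kappa e^2+O(\omega^{-1/2})(|e|+|g|)+O(\omega^{-1})\le g^2+(3-2\kappa)e^2+O(\omega^{-1}).
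$$
Adding (9), we find that $U=V+\hat e^2\ge0$ satisfies
$$
\dot U\le-\|\zeta\|^2-\|\beta\|^2-e^2+O(\omega^{-1})\le-\tfrac12\min\{1,\|X\|^2\}+O(\omega^{-1}).
$$
So there are constants $0<\underline c\le1\le\bar c$, independent of $\Delta_1$, and a constant $C_1=C_1(\Delta_1)$, such that in this region

$$
\underline c\|X\|^2-\frac{C_1}{\omega}\le U\le\bar c\|X\|^2+\frac{C_1}{\omega},\qquad
\dot U\le-\frac{\min\{1,U\}}{2\bar c}+\frac{C_1}{\omega}.\tag{11}
$$

Now put $\bar U=\bar c\Delta^2+1$. Choose $\Delta_1$ with $\underline c\Delta_1^2>\bar U+1$, and let $\omega>2\bar cC_1$. Then $U(t_0)<\bar U$, and $\dot U<0$ at $U=\bar U$. As long as $\|X\|\le\Delta_1$, we therefore have $U\le\bar U$, which forces $\|X\|<\Delta_1$. Hence these bounds hold for all $t\ge t_0$. Finally, $\min\{1,U\}\ge U/\bar U$, so (11) becomes a linear differential inequality. Integrating it gives (10). ∎

**Remark 2.** The second regulator of WGD has amplitude $\sqrt{\alpha\omega}$ and phase $\omega t+k\int_0^{e^2}\rho(s)\,ds$. The same proof gives (10) for it. Take $B=\sqrt\alpha\,b$ and $h=k\int_0^{e^2}\rho(s)\,ds$, and require $\rho(e^2)\ge\gamma(e)+4$.

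### 3.3 Fixed Gains and Arbitrary Initial States

With fixed gains and large $\omega$, the phase need not lock. However, each full turn still takes longer than $2\pi/\omega$, and this is all that Lemma 1 requires.

**Theorem 3.** *Let Assumptions 1–4 hold. Let $\rho$ satisfy (5) and $\rho^2\ge\gamma+4$, and let $k\ge\pi$ and $k\alpha b_0^2\ge102$. There are $\omega^*,C>0$ such that, for $\omega\ge\omega^*$, every solution of (1), (2) exists for all $t\ge0$, is bounded, and satisfies*
$$\limsup_{t\to\infty}\|X(t)\|\le C\omega^{-1/2}.$$

*Proof.* We first verify (6) with $r=1$. Consider an interval on which $|e|\ge1$ and $|g|\le\rho(e)$. Let $\varsigma=\operatorname{sgn}e$ and $x=\varsigma\int_0^eds/\rho(s)$. Then
$$
|\dot x-\varsigma\sqrt{\alpha\omega}\,b\cos\phi|\le1,\qquad
\dot\phi=\omega+\Lambda\dot x,\qquad \Lambda:=\frac{d(ke^2)}{dx}=2k|e|\rho(e)\ge k.
$$
Call a subinterval $[t',t'']$ a *turn* if $\phi(t'')=\phi(t')+2\pi$. We claim that, for large $\omega$, every turn has length at least $T_*=(2\pi+1/\omega)/\omega$.

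It suffices to consider a turn of length $T\le4\pi/\omega$. Put $A=\varsigma\sqrt{\alpha\omega}\,b(\mu(t'))$. Since $\dot b$ is bounded, $|\dot x-A\cos\phi|\le2$ on the turn when $\omega$ is large. Define
$$
f(\phi)=\operatorname{sgn}(A\cos\phi)\max\{|A\cos\phi|-2,\,0\}.
$$
Then $f\dot x\ge0$, $|\dot x-f|\le4$, and $f$ has mean zero. Moreover, $|A|$ lies between two fixed positive multiples of $\sqrt\omega$. So for large $\omega$ we have $k|f|\le\omega/2$ and $\int_0^{2\pi}f^2d\phi\ge\frac32A^2$.

Let $\psi=f/(\omega+kf)$. Since $\psi\dot x\ge0$ and $\Lambda\ge k$,
$$
\dot x-\psi\dot\phi\le\dot x-\psi(\omega+k\dot x)=\frac{\omega(\dot x-f)}{\omega+kf}\le8 .
$$
Also,
$$
\int_0^{2\pi}\psi\,d\phi=-\int_0^{2\pi}\frac{kf^2}{\omega(\omega+kf)}\,d\phi\le-\frac{kA^2}{\omega^2}\le-\frac{102}{\omega}.
$$
Integrating the first inequality over the turn gives
$$x(t'')-x(t')\le\frac{32\pi-102}{\omega}<-\frac1\omega.$$
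As $\Lambda\ge1$, the quantity $ke^2$ falls by at least $1/\omega$ during the turn. Hence $\omega T\ge2\pi+1/\omega$, which proves the claim.

Counting successive turns gives $\phi(t_1)-\phi(t_0)\le2\pi+2\pi(t_1-t_0)/T_*$. This is (6) with $\delta=\omega-2\pi/T_*>0$.

By Lemma 1, every solution exists for all time and $\limsup|e|\le2$. By (4), every solution eventually stays in the region $\|\bar z\|,|e|\le\Delta_1:=\gamma_0(3)+3$. This region depends neither on the solution nor on $\omega$, and (11) holds in it. For $\omega>2\bar cC_1$ we obtain $\limsup U\le2\bar cC_1/\omega$. The lower bound on $U$ in (11) completes the proof. ∎

## 4. Illustrative Example

The plant simulated in WGD is
$$
\dot z_1=-z_1+y\sin^2(y-v_1),\qquad \dot z_2=-z_2+y,\qquad \dot y=z_2-w_1y-w_2y^3+bu,
$$
with $e=y-v_1$, $\dot v=\sigma\operatorname{col}(v_2,-v_1)$, $\sigma=\pi/12$ and $b=-4+0.05v_1$. Take $\mathbb V=\{\|v\|\le10\}$, so that $b_0=3.5$, and take any compact $\mathbb W$. Assumptions 1 and 2 hold, with
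$$
\mathbf z_1=0,\qquad \mathbf z_2=\frac{v_1-\sigma v_2}{1+\sigma^2},\qquad
\mathbf u=\frac{\sigma v_2-\mathbf z_2+w_1v_1+w_2v_1^3}{-4+0.05v_1}.
$$
This $\mathbf u$ is not a polynomial, so Assumption 3 fails. Theorem 1 still applies. In (4) one may take $\gamma_0$ to be cubic, so $\rho(e)=c(1+e^4)$ satisfies (5) for large $c$. For $\nu\le2$, the choices $\alpha\omega\ge1/3$ and $k>\max\{4\pi/\nu^2,\omega/\nu\}$ give $\limsup|e|\le\nu$ from every initial state.

## 5. Conclusion

The regulator of WGD solves the robust PORP under Assumptions 1 and 2 because, for large $k$, its phase cannot pass a barrier while the error is large. Under Assumptions 1–4, the function $V+\hat e^2$ gives the semi-global fixed-gain result directly. A lower bound on the duration of one turn of the phase extends the resulting ultimate bound to all initial states.
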